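# ENTROPY RIGIDITY FOR SINKHORN DIVERGENCES ON NETWORKS: TREE FRAMES, GENERALIZED POLYGONS, AND THE EXTREMAL n-POINT METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eriksson (2026) showed that the Sinkhorn divergence $S_\varepsilon$ of the graph metric $K_{m,n}$ loses positivity at $\varepsilon_c=2/\log((m-1)(n-1))$. This number is the reciprocal of the volume entropy $h$ of the graph. Every compact connected metric graph satisfies $\varepsilon_c\ge 1/h$, and we classify the cases of equality.

First, if the graph has at least two independent cycles, equality holds if and only if, after hanging trees are removed, it is either the frame $(T_1\times\partial T_2)\cup(\partial T_1\times T_2)$ of two finite metric trees, or an equilateral thick generalized $m$-gon with $m\in\{3,4,6,8\}$. On these spaces $S_\varepsilon$ takes negative values for every $\varepsilon>1/h$. Second, we determine the simple graphs with unit edges and minimum degree at least three whose vertex sets attain equality. Third, among metric spaces with $n\ge5$ points and all nonzero distances at least one, the balanced complete bipartite graph is the unique minimizer of $\varepsilon_c$.

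2020 *Mathematics Subject Classification.* Primary 49Q22, 51E12; Secondary 05C12, 05C50, 46E22.

*Key words and phrases.* Sinkhorn divergence, Gibbs kernel, metric graph, volume entropy, cut locus, generalized polygon.

## 1. Introduction

For finitely supported probability measures $\mu,\nu$ on a metric space $(X,d)$ and $\varepsilon>0$, put
$$\mathrm{OT}_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\{\langle d,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)\},$$
$$S_\varepsilon(\mu,\nu):=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$
We index the Gibbs kernel $K_\beta(x,y):=e^{-\beta d(x,y)}$ by $\beta=1/\varepsilon$. The statements $K_\beta\succ0$ and $K_\beta\succeq0$ refer to all finite subsets of $X$.

Completing a theorem of Feydy et al. [7], Eriksson [5, Theorem 3.1] proved that $S_\varepsilon\ge0$ if and only if $K_{1/\varepsilon}\succeq0$, and that $S_\varepsilon>0$ off the diagonal if and only if $K_{1/\varepsilon}\succ0$. For the critical regularization
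$$\varepsilon_c(X):=\inf\{\varepsilon>0:K_{1/\varepsilon}\not\succeq0\},$$
he obtained [5, Theorem 4.2(c)]
$$\varepsilon_c(K_{m,n})=\frac{2}{\log((m-1)(n-1))}\qquad\text{when }(m-1)(n-1)\ge2.\tag{1}$$

The right side of (1) has a geometric meaning. A *network* $\Gamma$ is a finite connected graph with positive edge lengths, regarded as a length space that includes the points of its edges. Loops and multiple edges are allowed. Its *volume entropy* is
$$h(\Gamma):=\inf\Big\{\beta>0:\sum_\gamma e^{-\beta\,\mathrm{length}(\gamma)}<\infty\Big\},$$
where $\gamma$ ranges over the non-backtracking edge paths. This is the exponential growth rate of the universal cover. It is unchanged by subdivision and by passing to the *core*, which is what remains after hanging trees are deleted. It is positive exactly when the first Betti number $b$ is at least two. Formula (1) says that $\varepsilon_c=1/h$ for $K_{m,n}$.

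This leads to three questions about how far (1) extends.

1. *Rigidity:* Which networks satisfy $\varepsilon_c=1/h$?
2. *Vertex sets:* For which graphs does this happen already on the vertices?
3. *Extremality:* Can a space with the same number of points and the same separation lose positivity earlier than the graphs in (1)?

Two families appear in the answers.

For finite metric trees $T_1,T_2$ of positive length, with leaf sets $\partial T_i$, the *tree frame* is
$$F(T_1,T_2):=(T_1\times\partial T_2)\cup(\partial T_1\times T_2)$$
with its path metric. The points of $\partial T_1\times\partial T_2$ are its *corners*. Two stars give $K_{m,n}$ with edge lengths of the form $s_i+t_j$. A star and a segment give two points joined by arcs of arbitrary lengths.

A *generalized $m$-gon* is a finite bipartite graph of diameter $m$ and girth $2m$. It is *thick* if all degrees are at least three. The thick generalized $3$-gons are the incidence graphs of finite projective planes.

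### Overview of Main Results

The starting point is the inequality $\varepsilon_c\ge1/h$, whose short proof is given in Lemma 2.1. The main work concerns equality.

- **Entropy Rigidity (Theorem 5.2).** A network with $b\ge2$ satisfies $\varepsilon_c=1/h$ if and only if its core is a tree frame or an equilateral thick generalized $m$-gon with $m\in\{3,4,6,8\}$. No symmetry or regularity is assumed. In these cases $\{\varepsilon:S_\varepsilon\ge0\}=(0,1/h]$, so there are no re-entrant islands.
- **Extremal Vertex Sets (Theorem 6.1).** Among connected simple graphs with unit edges and minimum degree at least three, equality on the vertex set holds exactly for the generalized $4$-, $6$- and $8$-gons and for the tree frames in this class. Projective planes attain equality as networks but not on their vertices.
- **The Extremal $n$-Point Metric (Theorem 6.3).** If $X$ has $n\ge5$ points and all nonzero distances are at least one, then $\varepsilon_c(X)\ge\varepsilon_c(K_{\lfloor n/2\rfloor,\lceil n/2\rceil})$. Equality holds only for that graph.

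Anderes, Møller and Rasmussen [1] and Campbell, Hendrey, Lund and Tompkins [4] showed that $K_\beta$ fails to be positive semidefinite for *some* $\beta$ on a network containing a theta graph. Our test measures in Proposition 3.4 resemble their configurations of nearly antipodal points. On vertex sets, $K_\beta$ is the $Q$-matrix studied by Obata [13] and Tanaka [14]. Leinster [11, §2.4] proved that an $n$-point space with separation greater than $\log(n-1)$ has $K_1\succ0$. Theorem 6.3 replaces this constant by the optimal one.

The matrix $L_\beta$ used below comes from the Ihara–Bass formula [3] and its weighted form [15]. Its positivity above the entropy is known [8, 15], and on a tree it is the inverse of $K_\beta$ [2].

The closest geometric precedent we know for the classification is Lytchak's theorem [12]. It characterizes spherical joins and buildings, among finite-dimensional geodesically complete CAT(1) spaces, by the existence of a proper closed subset stable under taking antipodes. Here there is no curvature hypothesis and the distance to a cut point may vary, which allows general tree frames to occur.

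## 2. The Cut Identity and the Entropy Inequality

A *model* of $\Gamma$ is a finite set $V$ that contains every point of valence different from two and divides $\Gamma$ into a simple graph. Every finite subset of $\Gamma$ lies in a model. For an edge $yz$ of length $\ell_{yz}$ put $q_{yz}:=e^{-\beta\ell_{yz}}$. Define a symmetric matrix on $V$ by
$$L_\beta(y,y):=1+\sum_{z\sim y}\frac{q_{yz}^2}{1-q_{yz}^2},\qquad L_\beta(y,z):=-\frac{q_{yz}}{1-q_{yz}^2}\quad(z\sim y),$$
with all other entries zero.

**Lemma 2.1** (Cut identity and entropy inequality)**.** *Let $\Gamma$ be a network with entropy $h$ and model $V$.*

(a) *For $\beta>0$ we have $K_\beta L_\beta=I-M_\beta$ on $V$, where $M_\beta$ is entrywise non-negative.*

(b) *For $\beta>h$ we have $K_\beta\succ0$ on $\Gamma$. Hence $\varepsilon_c(\Gamma)\ge1/h$.*

(c) *If $h>0$, then $K_h\succeq0$ and $L_h\succeq0$. The kernel of $L_h$ is spanned by a positive vector $\varphi$, and $M_h\varphi=\varphi$.*

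(d) *Each of the properties $K_\beta\succ0$ and $K_\beta\succeq0$ holds on $\Gamma$ if and only if it holds on the core.*

*Proof of (a).* Multiplying out gives
$$M_\beta(x,y)=e^{-\beta d(x,y)}\Big(\delta_{xy}-1+\sum_{z\sim y}\theta_x(y,z)\Big),\qquad \theta_x(y,z):=\frac{q_{yz}e^{\beta(d(x,y)-d(x,z))}-q_{yz}^2}{1-q_{yz}^2}.\tag{2}$$
The triangle inequality gives $\theta_x\ge0$. If $y\ne x$ and $zy$ is the last edge of a geodesic from $x$ to $y$, then $\theta_x(y,z)=1$.

*Proof of (b).* Let $N_x(y)$ be the sum of $e^{-\beta\,\mathrm{length}}$ over the non-backtracking paths from $x$ to $y$, including the trivial path. Let $N_{x\to z}(y)$ be the part coming from paths that begin with the edge $xz$. These sums converge, and $N_{x\to z}=q_{xz}(N_z-N_{z\to x})$. Combining this with the same identity for $N_{z\to x}$ gives
$$N_{x\to z}=\frac{q_{xz}N_z-q_{xz}^2N_x}{1-q_{xz}^2}.$$
The identity $N_x=\delta_x+\sum_{z\sim x}N_{x\to z}$ now reads $L_\beta N=I$.

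The positive vector $\psi:=N\mathbf 1$ therefore satisfies $M_\beta\psi=\psi-K_\beta\mathbf 1<\psi$. So $M_\beta$ has spectral radius less than one, and $K_\beta L_\beta$ is invertible. Both $K_\beta$ and $L_\beta$ are thus invertible for every $\beta>h$. Both tend to $I$ as $\beta\to\infty$, so both are positive definite on $(h,\infty)$.

*Proof of (c).* Semidefiniteness follows by continuity. For $\beta>h$, the function $\mathbf 1^\top L_\beta^{-1}\mathbf 1$ is a Dirichlet series with positive coefficients and abscissa of convergence $h$. By Landau's theorem it is singular at $h$, so $L_h$ is singular. The off-diagonal entries of $L_h$ are non-positive and the graph is connected, so the Perron–Frobenius theorem gives $\varphi$. Part (a) gives $M_h\varphi=\varphi$.

*Proof of (d).* Let $\Gamma_0$ be the core and $T$ the tree obtained by collapsing it to a point. The two natural projections embed $\Gamma$ isometrically in $\Gamma_0\times T$ with the sum metric. The kernel of this product is a tensor product, and its factor on $T$ is positive definite by (b). The other direction is restriction. □

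## 3. Cut Loci and Antipodal Systems

Until Theorem 5.2, the network $\Gamma$ has no leaves and $b\ge2$. A *geodesic* is a shortest path, and a *branch point* is a point of valence at least three.

Let $c_x(y)$ be the number of directions at $y$ in which $d(x,\cdot)$ decreases. The *cut locus* of $x$ is
$$\mathrm{Cut}(x):=\{y:c_x(y)\ge2\},$$
and a cut point $y$ has *multiplicity* $c_x(y)-1$. The multiplicities add up to $b$. Indeed, after subdividing at $x$ and its cut points, each edge is counted by $c_x$ at exactly one end, so the sum is $\#\text{edges}-\#\text{vertices}+1$. A set is *cut-closed* if it contains the cut locus of each of its points.

Following two geodesics backwards until they separate gives the following fact.

> **(M)** Two distinct geodesics from $x$ to $y$ have in common a cut point of $x$ that is either $y$ or a branch point.

Let $\mathcal H$ be the Sobolev space of continuous functions on $\Gamma$ with square-integrable derivative. Put $k_x:=e^{-\beta d(x,\cdot)}$ and
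$$\mathcal L_\beta(f,g):=\frac1{2\beta}\int_\Gamma(f'g'+\beta^2fg)+\sum_v\Big(1-\frac{\mathrm{val}(v)}2\Big)f(v)g(v)\qquad(\beta>0),$$
$$\mathcal M_\beta f(x):=\sum_{y\in\mathrm{Cut}(x)}(c_x(y)-1)\,e^{-\beta d(x,y)}f(y)\qquad(\beta\ge0).$$

**Lemma 3.1** (Continuous cut identity)**.** *Let $f\in\mathcal H$.*

(a) *For $\beta>0$ we have $\mathcal L_\beta(k_x,f)=f(x)-\mathcal M_\beta f(x)$.*

(b) *For $\beta\ge0$ the function $\mathcal M_\beta f$ is continuous.*

(c) *For a model $V$ and $\beta>0$, write $f=\bar f+f_0$, where $f_0$ vanishes on $V$ and $\bar f''=\beta^2\bar f$ on each edge. Then*
$$\mathcal L_\beta(f,f)=f_V^\top L_\beta f_V+\frac1{2\beta}\int_\Gamma(f_0'^2+\beta^2f_0^2).\tag{3}$$
*In particular $\mathcal L_h\ge0$, its kernel is spanned by a positive function $\varphi$, and $\mathcal M_h\varphi=\varphi$.*

*Proof.* Away from finitely many points, $k_x''=\beta^2k_x$. The outgoing derivatives of $k_x$ at $y$ add up to $\beta k_x(y)(2c_x(y)-\mathrm{val}(y))$. Integration by parts therefore gives
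$$\mathcal L_\beta(k_x,f)=\sum_y(1-c_x(y))\,k_x(y)f(y),$$
which is (a).

The map $x\mapsto k_x$ is bounded in $\mathcal H$ and continuous in the uniform norm, hence weakly continuous in $\mathcal H$. This proves (b) for $\beta>0$. The case $\beta=0$ is a uniform limit.

For (c), the functions $\bar f$ and $f_0$ are orthogonal by integration by parts. An edge with weight $q$ on which $\bar f$ has end values $s,t$ contributes
$$\frac{s^2+t^2}2+\frac{q^2(s^2+t^2)-2qst}{1-q^2}$$
to the integral term for $\bar f$. Summing gives (3). The remaining claims follow from Lemma 2.1(c) and (a). □

Fix a model $V$ whose edges are shorter than half the shortest cycle. Such a model can be chosen to avoid any given finite set of points of valence two. Let
$$X_0:=V\cup\bigcup_{v\in V}\mathrm{Cut}(v).$$
This set is finite. We call the open intervals forming $\Gamma\setminus X_0$ *cells*.

Two points of valence two are *opposite* if they are joined by exactly two geodesics, and these have different directions at both ends. Opposite points are cut points of each other.

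**Lemma 3.2** (Motion of the cut locus)**.** *As $x$ runs through a cell at unit speed, each of its cut points is of one of two kinds.*

- *A* fixed *cut point keeps its position and multiplicity.*
- *A* moving *cut point has multiplicity one, travels monotonically at unit speed inside an edge, and stays at constant distance from $x$.*

*Call a cell* free *if it has no fixed cut points. A point of a free cell is opposite to all its cut points.*

*Proof.* On a cell, each function $x\mapsto d(x,v)$, $v\in V$, is affine with slope $\pm1$. Thus all geodesics from $x$ to $v$ leave $x$ on the same side, which we call the side of $v$.

The open edge containing $x$ has no cut point of $x$. For any other edge $uv$, of length $\ell$, consider the affine function
$$g(x):=d(x,v)-d(x,u)\in[-\ell,\ell].$$
The open edge contains a cut point exactly when $|g|<\ell$. That point lies at distance $(\ell+g)/2$ from $u$ and at distance $(\ell+d(x,u)+d(x,v))/2$ from $x$.

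If $u,v$ are on the same side, then $g$ is constant. Otherwise $g$ has slope $\pm2$, so $|g|<\ell$ on the whole open cell and we get a moving cut point. In both cases the conditions $g=\pm\ell$ hold everywhere or nowhere on the cell. Hence $c_x(v)$ is constant for each $v\in V$.

On a free cell there are no cut points in $V$. By (M), each vertex is then joined to $x$ by a unique geodesic. A moving cut point in $uv$ is therefore joined to $x$ by exactly two geodesics, one through $u$ and one through $v$, and these leave $x$ on different sides. □

**Definition 3.3.** An *antipodal system* is a non-empty finite cut-closed set $Z$ of points of valence two, each of which is opposite to all its cut points. For such a set, let $W_\beta(z,z'):=e^{-\beta d(z,z')}$ if $z,z'\in Z$ are opposite, and $W_\beta(z,z'):=0$ otherwise.

**Proposition 3.4** (Antipodal systems force equality)**.** *If $Z$ is an antipodal system, then $W_h$ has spectral radius one. Moreover, there is a set of $3|Z|$ points on which $K_h$ is singular and $K_\beta\not\succeq0$ for every $0<\beta<h$.*

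*Proof.* By Lemma 3.1(c), the positive vector $u:=\varphi|_Z$ satisfies $W_hu=u$. This proves the first claim.

Choose $V$ disjoint from $Z$. If some $z\in Z$ were a cut point of $v\in V$, then (M) would produce a cut point of $z$ in $V$, which is impossible. So each $z\in Z$ lies in a cell. This cell is free, because the two ends of an edge containing a point opposite to $z$ lie on different sides.

Choose $\delta>0$ so that the closed $\delta$-neighbourhoods of the points of $Z$ are disjoint and lie in their cells. Put
$$t_z(x):=\sinh\big(\beta(\delta-d(x,z))_+\big),\qquad f:=\sum_{z\in Z}u_zt_z .$$
The functional $\omega:=\mathcal L_\beta(f,\cdot)$ is a nonzero signed measure on the $3|Z|$ points at distance $0$ or $\delta$ from $Z$. By Lemma 3.1(a), $K_\beta\omega=f-\mathcal M_\beta f$. By Lemma 3.2, $\mathcal M_\beta f=(W_\beta u)_z\,t_z$ on the neighbourhood of $z$. The number $\mathcal L_\beta(t_z,t_z)=:c>0$ does not depend on $z$, so
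$$\omega^\top K_\beta\,\omega=c\;u^\top(I-W_\beta)u .$$
This is zero at $\beta=h$ and negative for $\beta<h$. Since $K_h\succeq0$, the kernel is singular at $h$. □

## 4. From Equality to Antipodal Systems

On a network, equality could a priori be approached along larger and larger finite subsets without being attained on any of them. This section excludes that possibility and proves the converse of Proposition 3.4.

Let $E_0$ be the union of the free cells, and put
$$E_{r+1}:=\{x\in E_0:\mathrm{Cut}(x)\subseteq E_r\}.$$
By Lemma 3.2, these sets form a decreasing sequence of finite unions of open intervals.

**Lemma 4.1** (Sliding between cut-closed sets)**.** *If $\Gamma$ has two disjoint non-empty compact cut-closed sets $F_0,F_1$, then every $E_r$ is non-empty.*

*Proof.* Let $a:=d(F_0,F_1)>0$, $f_i:=d(\cdot,F_i)$ and $U:=\{f_0+f_1=a\}$. Every point of $U$ lies on a unit-speed geodesic $x(t)$, $0\le t\le a$, from $F_0$ to $F_1$.

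The function $\Phi(t):=\mathcal M_0f_0(x(t))$ is continuous by Lemma 3.1(b). Since both sets are cut-closed, $\Phi(0)=0$ and $\Phi(a)\ge ba$. On a cell with $j\le b$ moving cut points, $\Phi$ is $j$-Lipschitz. Therefore $\Phi(t)=bt$, and every cell met by the geodesic is free.

In the same way $\mathcal M_0f_1(x(t))=b(a-t)$. So the average of $f_0+f_1$ over $\mathrm{Cut}(x(t))$, counted with multiplicity, is $a$. Since $f_0+f_1\ge a$ everywhere, $\mathrm{Cut}(x(t))\subseteq U$.

Thus $U$ is infinite and cut-closed, and $U\setminus E_0\subseteq X_0$ is finite. Each moving cut point is an injective function on its cell, so by induction $U\setminus E_r$ is finite for every $r$. □

**Proposition 4.2** (Positivity beyond the entropy)**.** *If $E_r=\emptyset$ for some $r$, then $K_\beta\succ0$ on $\Gamma$ for all $\beta$ in a neighbourhood of $h$.*

*Proof. Step 1: fixed functions.* Suppose $f\in\mathcal H$ and $\mathcal M_hf=f$. Then $(f/\varphi)(x)$ is an average, with positive weights, of the values of $f/\varphi$ on $\mathrm{Cut}(x)$. The sets where $f/\varphi$ is largest and smallest are therefore compact and cut-closed. By Lemma 4.1 they intersect, so $f$ is a multiple of $\varphi$.

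*Step 2: contraction of derivatives.* Orient the edges. Lemmas 3.1(b) and 3.2 show that $\mathcal M_\beta$ is bounded on $\mathcal H$ and norm-continuous in $\beta$. They also give
$$(\mathcal M_hf)'=Df'+Rf,\qquad Dg(x):=\sum_{y\text{ moving}}\pm\, e^{-hd(x,y)}g(y).\tag{4}$$
Here $R$ is the contribution of the fixed cut points, and $\|Rf\|_\infty\le bh\|f\|_\infty$.

Let $D_+$ be $D$ with all signs positive. For $x,y\notin X_0$, the point $y$ is a moving cut point of $x$ exactly when they are joined by two geodesics with different directions at both ends. This relation is symmetric and is given by finitely many isometries between intervals. Hence $D_+$ is self-adjoint on $L^2(\Gamma)$.

Since $\mathcal M_h\varphi=\varphi$, the operator $g\mapsto\varphi^{-1}D_+(\varphi g)$ is substochastic. Each of its transitions has weight at least
$$\kappa:=e^{-h\,\mathrm{diam}\,\Gamma}\,\frac{\min\varphi}{\max\varphi},$$
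and on a cell that is not free it loses mass at least $\kappa$. Because $E_r=\emptyset$, almost every point reaches such a cell in at most $r$ transitions. Thus $D_+^{r+1}\varphi\le(1-\kappa^{r+1})\varphi$ almost everywhere. The Schur test gives
$$\|D^{r+1}\|\le\|D_+^{r+1}\|\le1-\kappa^{r+1},$$
so $I-D$ is invertible on $L^2(\Gamma)$.

*Step 3: an operator representing the kernel.* Fix $o\in V$ and put
$$\langle f,g\rangle_\beta:=\mathcal L_\beta(f,g)+f(o)g(o),\qquad A_\beta f:=f-\mathcal M_\beta f+f(o)k_o .$$
By (3) and Lemma 2.1(c), for $\beta$ near $h$ this form is an inner product equivalent to that of $\mathcal H$. By Lemma 3.1(a), $A_\beta f(x)=\langle k_x,f\rangle_\beta$.

For a finitely supported signed measure $\omega$, let $f_\omega\in\mathcal H$ represent $\omega$ in this inner product. Then $A_\beta f_\omega=K_\beta\omega$, so
$$\langle A_\beta f_\omega,f_{\omega'}\rangle_\beta=\omega'^\top K_\beta\,\omega.\tag{5}$$
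The $f_\omega$ are dense, since a function orthogonal to all of them vanishes at every point. Hence $A_h$ is self-adjoint and non-negative for $\langle\cdot,\cdot\rangle_h$.

*Step 4: coercivity.* Suppose $A_hf_n\to0$ for unit vectors $f_n\in\mathcal H$. After passing to a subsequence, $f_n$ converges uniformly. By (4),
$$(I-D)f_n'=(A_hf_n)'+Rf_n-f_n(o)k_o'$$
converges in $L^2$. By Step 2, $f_n$ converges in $\mathcal H$ to a unit vector $f$, and $\mathcal M_hf-f=f(o)k_o$.

The left side is non-positive at a maximum of $f/\varphi$ and non-negative at a minimum. As $k_o>0$, this forces $f(o)=0$. Step 1 makes $f$ a multiple of $\varphi$, so $f=0$, a contradiction.

Therefore $\langle A_hf,f\rangle_h\ge c\|f\|_{\mathcal H}^2$ for some $c>0$. By norm-continuity such a bound persists for $\beta$ near $h$, and (5) gives $K_\beta\succ0$. □

It remains to treat the case where every $E_r$ is non-empty. Since the $E_r$ are open, we intersect them in a space of one-sided points.

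A *germ* $\xi$ is a direction at a point of $\Gamma$, and $\xi(\delta)$ is the point at small distance $\delta>0$ in that direction. For finitely many germs, the order of the points $\xi(\delta)$ along edges and the list of geodesics between them are the same for all small $\delta$, because the lengths of the finitely many competing paths are affine in $\delta$. We use this to speak of germs as points of valence two.

Let $\Xi$ be the set of germs $\xi$ such that, for each $r$, we have $\xi(\delta)\in E_r$ for all small $\delta$. By Lemma 3.2, the cut points of $\xi\in\Xi$ are $b$ germs. They belong to $\Xi$ and are opposite to $\xi$.

A *line* is a bi-infinite non-backtracking path in $\Gamma$.

**Lemma 4.3** (The cut shift)**.** *Let $Y$ be an antipodal system or the set $\Xi$, and let $Y_\gamma$ be the ordered set of visits of a line $\gamma$ to $Y$. For $w\in Y_\gamma$, let $\sigma(w)$ be the first later visit to a cut point of $w$. Then a segment of $\gamma$ starting at $w$ is a geodesic exactly when it does not go beyond $\sigma(w)$. Moreover, $\sigma$ is an order automorphism of $Y_\gamma$.*

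*Proof.* A geodesic from $w$ can be prolonged in every non-backtracking direction until it meets a cut point, which it must do because $\Gamma$ is bounded. It cannot be prolonged past a cut point of valence two. This proves the first claim.

Define $\tau$ in the same way for the reversed line. Since opposition is symmetric, $\tau$ is inverse to $\sigma$. Since subpaths of geodesics are geodesics, $w<w'$ implies $\sigma(w)\le\sigma(w')$. □

**Proposition 4.4** (Extraction of a finite system)**.** *If every $E_r$ is non-empty, then $\Gamma$ has an antipodal system.*

*Proof.* Call the arcs into which the branch points divide $\Gamma$ *chains*. Some chain meets every $E_r$. We first show that each such chain has a first and a last germ of $\Xi$.

Parametrize the chain by length, and let $a_r\uparrow a$ be the infima of its intersections with the $E_r$. If $a_r=a$ for large $r$, the right-pointing germ at $a$ is the first element of $\Xi$ on the chain. Otherwise each $E_r$ accumulates at $a$ from the left. Being a finite union of intervals, it contains the left-pointing germ at $a$, which is then the first element. Last elements are found in the same way.

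Let $\Xi_1$ be the finite non-empty set of all these first and last germs. We claim that it is closed under opposition.

Let $z\in\Xi_1$, and let $v$ be an end of its chain with no germ of $\Xi$ between $z$ and $v$. Let $z'$ be opposite to $z$. Of the two geodesics from $z$ to $z'$, one, called $P$, starts away from $v$. The other, $P'$, starts toward $v$ and passes through it. Choose a direction at $v$ not used by $P'$, and follow it without backtracking to the first germ $w\in\Xi$. Such a germ exists by Lemma 4.3 and the preceding paragraphs.

Take a line $\gamma$ that runs through $w,v,z$ and then along $P$. The visits $w,z$ are consecutive. By Lemma 4.3, so are $y:=\sigma(w)$ and $z'=\sigma(z)$.

Suppose that no branch point lies between $y$ and $z'$. Consider the second geodesic from $y$ to $w$, the one that does not retrace $\gamma$. It leaves $y$ toward $z'$ and arrives at $w$ heading toward $v$. Continue it through $v$ to $z$, and extend it to a line $\gamma'$. On $\gamma'$, the successor of $y$ is $z'$, the successor of $w$ is $z$, and $\sigma(y)=w$. Hence $\sigma(z')=z$.

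The segment of $\gamma'$ from $z'$ to $z$ is therefore a geodesic. It ends by running through $w,v,z$, so it differs from both $P$ and $P'$. This contradicts the opposition of $z$ and $z'$.

Thus a branch point separates the consecutive visits $y$ and $z'$, which means $z'\in\Xi_1$. For small $\delta$, the set $\{\xi(\delta):\xi\in\Xi_1\}$ is an antipodal system. □

## 5. Tree Frames, Generalized Polygons, and Entropy Rigidity

We use the following classical facts.

- **(F1)** In a finite connected multigraph of minimum degree at least two that is not a cycle, any directed edge can be reached from any other by a non-backtracking path [10].
- **(F2)** In a generalized $m$-gon, every non-backtracking path of length at most $m+1$ lies on a $2m$-cycle, and so do any two edges. A generalized polygon that is not thick is a cycle, or is obtained from a multiple edge or a thick generalized polygon by replacing every edge with a path of one fixed length $k$ [9, §5.6].
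- **(F3)** A thick generalized $m$-gon with $m\ge3$ has $m\in\{3,4,6,8\}$ (Feit and Higman [6]).

We also use that a finite metric tree is determined by the distances between its leaves.

**Proposition 5.1** (Classification of antipodal systems)**.** *A network without leaves and with $b\ge2$ has an antipodal system if and only if it is a tree frame or an equilateral thick generalized $m$-gon with $m\in\{3,4,6,8\}$.*

*Proof of sufficiency.* In a frame, the distance from a corner $(a_1,a_2)$ to any point $(x_1,x_2)$ is $d(a_1,x_1)+d(a_2,x_2)$. This is clearly a lower bound, and it is attained by changing one coordinate at a time in a suitable order. Two descending directions are available only at the corners $(a_1',a_2')$ with $a_1'\ne a_1$ and $a_2'\ne a_2$. The two geodesics to such a corner pass through $(a_1',a_2)$ and $(a_1,a_2')$ respectively. So the corners form an antipodal system.

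In a generalized $m$-gon with unit edges, any two points are at distance at most $m$ by (F2). By the girth condition, points at distance less than $m$ are joined by a unique geodesic. The cut points of an edge midpoint are therefore the points at distance $m$ from it. These are midpoints, and the girth condition makes them opposite to it. So the midpoints form an antipodal system.

*Proof of necessity.* Let $Z$ be an antipodal system.

*Step 1: the quotient graph.* Cut $\Gamma$ open at the points of $Z$, and call the resulting compact components *pieces*. No piece contains a cycle, since a ray from $Z$ that winds around it forever would never meet a cut point. Each piece is thus a tree whose leaves are copies of points of $Z$.

Let $H$ be the multigraph whose vertices are the pieces and whose edges are the points of $Z$. It has minimum degree at least two and Betti number $b$. Its non-backtracking paths correspond to those of $\Gamma$.

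On each line the visits to $Z$ are ordered like the integers, so $\sigma$ is the shift by some $m\ge1$. This number can be read from any one segment $[w,\sigma(w)]$. By (F1), any two such segments lie on a common line. So $m$ does not depend on the line.

Consequently, a non-backtracking path between points of $Z$ that crosses $j\ge1$ pieces is a geodesic exactly when $j\le m$. If $j=m$, its ends are opposite. If $j<m$, it is the only geodesic between its ends, by (M).

*Step 2: $H$ is a generalized polygon.* A cycle of $H$ of length $j\le m$ would give a geodesic of positive length from a point to itself. A cycle of length $m<j<2m$ would split into two geodesics with the same ends, one of which crosses fewer than $m$ pieces. So $H$ has girth at least $2m$.

A geodesic between two points of $Z$ can be prolonged until it crosses $m$ pieces. Together with the second geodesic between its ends, it then forms a $2m$-cycle. Hence any two edges of $H$ lie on a $2m$-cycle.

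By the girth bound these cycles are isometrically embedded in $H$. It follows that $H$ has diameter $m$ and that the ends of an edge are never equidistant from a vertex. So $H$ is bipartite. It is a generalized $m$-gon, or a multiple edge if $m=1$.

*Step 3: lengths.* Let $\lambda_0,\dots,\lambda_{2m-1}$ be the lengths in $\Gamma$ of the arcs between consecutive points of $Z$ on a $2m$-cycle. Any $m$ consecutive arcs form a geodesic, as do the remaining $m$. Each such sum is therefore half the total length, and
$$\lambda_i=\lambda_{i+m}.\tag{6}$$

By (F2), $H$ is obtained by dividing each edge of a graph $H_0$ into $k\ge1$ edges, where $m=km_0$. Here $H_0$ is a thick generalized $m_0$-gon or, if $m_0=1$, a multiple edge of multiplicity at least three.

Each edge of $H_0$ carries $k$ points of $Z$, separated by pieces that are segments. Replace them by one point: the middle one if $k$ is odd, and the midpoint of the middle segment if $k$ is even. By (6), the half-turn of each $2m$-cycle preserves these new points. Cutting at them gives new pieces, which are trees indexed by the vertices of $H_0$, and (6) holds on the $2m_0$-cycles of $H_0$. From now on we use only these pieces.

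Let $P,P'$ be at distance $m_0$ in $H_0$. Each edge $e$ at $P$ begins a unique path of length $m_0$ to $P'$. Write $\pi(e)$ for its last edge. Any two of these paths form a $2m_0$-cycle. So $\pi$ is a bijection between the leaves of $P$ and those of $P'$, and by (6)
$$d_P(e,f)=d_{P'}(\pi e,\pi f).\tag{7}$$
Thus $\pi$ extends to an isometry from $P$ to $P'$.

*Step 4: $m_0\le2$.* If $m_0=1$, then $\Gamma$ consists of two copies of a tree $P$ glued along corresponding leaves. Shorten each pendant edge of $P$ by a small $s>0$ to obtain $T_1$. Then $\Gamma=F(T_1,[0,2s])$.

If $m_0=2$, then $H_0$ is complete bipartite. The leaves of a piece are labelled by the pieces on the other side, and $\pi$ preserves these labels. So all pieces on one side are copies of one labelled tree $T_1$, and all pieces on the other are copies of one labelled tree $T_2$. Thus $\Gamma=F(T_1,T_2)$.

*Step 5: $m_0\ge3$.* Take any non-backtracking path $f_1,e_1,e_2,f_2$ in $H_0$, with successive inner vertices $P_1,O,P_2$. By (F2) it lies on a $2m_0$-cycle. Let $O'$ be the vertex antipodal to $O$ on this cycle. By thickness, $O'$ has a neighbour $P'$ off the cycle.

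Then $P'$ is at distance $m_0$ from $P_1$ and $P_2$, and at distance $m_0-1$ from $O$. For $i=1,2$, the map $\pi$ from $P_i$ to $P'$ sends $f_i$ to the edge $O'P'$. It sends $e_i$ to the last edge of the shortest path from $O$ to $P'$. Hence (7) gives
$$d_{P_1}(e_1,f_1)=d_{P_2}(e_2,f_2).$$

Varying $f_1$, and then $e_1$, shows that all distances between leaves of $P_1$ are equal. So every piece is a star with equal legs. The same identity shows that the leg length is constant on each side of the bipartition. Therefore $\Gamma$ is $H_0$ with all edges of one length, and (F3) applies. □

**Theorem 5.2** (Entropy rigidity)**.** *Let $\Gamma$ be any network with first Betti number $b\ge2$ and volume entropy $h$. The following are equivalent.*

(i) *$\varepsilon_c(\Gamma)=1/h$.*

(ii) *$S_{1/h}(\mu,\nu)=0$ for some finitely supported $\mu\ne\nu$.*

(iii) *The core of $\Gamma$ has an antipodal system.*

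(iv) *The core of $\Gamma$ is a tree frame or an equilateral thick generalized $m$-gon with $m\in\{3,4,6,8\}$.*

*If these conditions hold, then $S_\varepsilon>0$ off the diagonal for $\varepsilon<1/h$, and $S_\varepsilon$ takes negative values for every $\varepsilon>1/h$. If they fail, then $\varepsilon_c(\Gamma)>1/h$.*

*Proof.* By Lemma 2.1(d) we may assume that $\Gamma$ is its own core. By [5, Theorem 3.1] and Lemma 2.1(c), condition (ii) says that $K_h$ is singular on some finite set.

Proposition 3.4 and Lemma 2.1(b) show that (iii) implies (i), (ii) and the stated signs of $S_\varepsilon$. If (iii) fails, then some $E_r$ is empty by Proposition 4.4. Proposition 4.2 and Lemma 2.1(b) then give $K_\beta\succ0$ for all $\beta>h-\eta$, for some $\eta>0$. So (i) and (ii) fail, and $\varepsilon_c>1/h$. The equivalence of (iii) and (iv) is Proposition 5.1. □

**Remark 5.3** (Explicit thresholds)**.** The thresholds in Theorem 5.2 can be read from the equation $\rho(W_h)=1$, where $\rho$ is the spectral radius.

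- A generalized $m$-gon with edge length $\ell$ has $\varepsilon_c=m\ell/\log b$.
- For a frame, $W_\beta=(K_\beta|_{\partial T_1}-I)\otimes(K_\beta|_{\partial T_2}-I)$, with the kernels computed in the trees. Two stars with legs of length $1/2$ give the value in (1).
- For two points joined by $k\ge3$ arcs of lengths $\ell_1,\dots,\ell_k$, the threshold is the root of $\sum_i(1+e^{\ell_i/\varepsilon})^{-1}=1$.

Outside the list in (iv), we obtain a strict inequality but no formula for $\varepsilon_c$.

## 6. Extremal Vertex Sets and the Extremal n-Point Metric

Call a frame a *unit frame* if both trees have a branch point, consecutive branch points are at distance $1$, and every leaf is at distance $1/2$ from its nearest branch point. With the branch points of the frame as vertices, this is a simple graph with unit edges and minimum degree at least three.

**Theorem 6.1** (Extremal vertex sets)**.** *Let $G$ be a finite connected simple graph with unit edges, minimum degree at least three and entropy $h$. Its vertex set $V$ satisfies $\varepsilon_c(V)\ge1/h$. Equality holds if and only if $G$ is a unit frame or a generalized $m$-gon with $m\in\{4,6,8\}$.*

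*Proof.* Let $\Gamma$ be the network of $G$. Then $1/h\le\varepsilon_c(\Gamma)\le\varepsilon_c(V)$.

Suppose $x\in V$ and $\mathrm{Cut}(x)\subseteq V$. Then $d(x,\cdot)$ changes by exactly one along every edge, so each $\theta_x$ in (2) is $0$ or $1$. In this case
$$M_\beta(x,y)=(c_x(y)-1)_+\,e^{-\beta d(x,y)}.\tag{8}$$

*Necessity.* If equality holds, $\Gamma$ is on the list of Theorem 5.2.

Suppose that $\Gamma$ is a frame. If one tree were a segment, the other would have two pendant edges at a common branch point, and $G$ would have parallel edges. So both trees branch. The length of any pendant edge of $T_1$ plus that of any pendant edge of $T_2$ equals one. Pendant lengths are therefore constant in each tree. Sliding all corners to the midpoints of their edges exhibits $G$ as a unit frame.

Suppose that $G$ is a generalized $3$-gon. By (8), $M_h(x,y)>0$ exactly when $x,y$ are a non-incident point and line. Any two points miss a common line, so $M_h$ is irreducible. If $K_h\omega=0$, then $\omega^\top M_h=\omega^\top$, and by Perron–Frobenius $\omega$ is a multiple of a positive vector. Since $K_h$ has positive entries, $\omega=0$. Thus $K_h\succ0$ on $V$, and $\varepsilon_c(V)>1/h$ by continuity.

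*Sufficiency.* We first find disjoint non-empty cut-closed sets $F_0,F_1\subseteq V$.

In a generalized $m$-gon, the cut points of a vertex are the vertices at distance $m$. For even $m$, take the two sides of the bipartition.

In a unit frame, slide all corners to position $s\in(0,1)$ along their edges, measured from the $T_1$ end. This gives another presentation of $\Gamma$ as a frame, so the set $F_s$ of new corners is cut-closed. Let $F_0,F_1\subseteq V$ be the limiting sets. Lemma 3.1(b), applied with $\beta=0$ to $d(\cdot,F_i)$, shows that they are cut-closed.

By (8), the rows of $M_\beta$ indexed by $F_i$ are supported in $F_i$. Since $M_h\varphi=\varphi$, the corresponding diagonal block has spectral radius $1$ at $\beta=h$. For $\beta<h$ it has spectral radius at least $e^{h-\beta}>1$. The left Perron vectors of these two blocks show that $K_\beta L_\beta=I-M_\beta$ has at least two negative eigenvalues, counted with multiplicity.

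For $\beta$ close to $h$, Lemma 2.1(c) shows that $L_\beta$ has at most one negative eigenvalue. If $K_\beta\succeq0$, the same is true of $K_\beta^{1/2}L_\beta K_\beta^{1/2}$, which has the same eigenvalues as $K_\beta L_\beta$. Hence $K_\beta\not\succeq0$ on $V$ for all $\beta$ slightly below $h$. □

**Remark 6.2** (Regular graphs)**.** A $\Delta$-regular graph has $h=\log(\Delta-1)$. For each $\Delta\ge3$, unit frames give infinitely many $\Delta$-regular graphs with the same threshold as $K_{\Delta,\Delta}$.

Here is a cubic example that can be checked by hand. Take three disjoint edges $a_jb_j$. Add two vertices adjacent to all the $a_j$ and two vertices adjacent to all the $b_j$. Let $F_0$ consist of the four added vertices and $F_1$ of the other six. At $\beta=\log2$ one finds $K_\beta\mathbf 1_{F_0}=\frac32\mathbf 1$ and $K_\beta\mathbf 1_{F_1}=\frac94\mathbf 1$, so $K_\beta$ is singular.

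**Theorem 6.3** (The extremal $n$-point metric)**.** *Let $(X,d)$ be a metric space with $n\ge5$ points and $d(x,y)\ge1$ for $x\ne y$. Put*
$$h_n:=\tfrac12\log\big((\lfloor n/2\rfloor-1)(\lceil n/2\rceil-1)\big).$$
*Then $K_\beta\succ0$ for all $\beta>h_n$, so $\varepsilon_c(X)\ge1/h_n$. Equality holds if and only if $X$ is isometric to the vertex set of $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$.*

*Proof.* Suppose that $\beta\ge h_n$ and $\omega^\top K_\beta\omega\le0$ for some $\omega\ne0$. Then $A:=\{\omega>0\}$ and $B:=\{\omega<0\}$ are both non-empty.

Let $\Gamma$ be the complete bipartite network on $A,B$ in which the edge $xy$ has length $d(x,y)$. Write $d'$ for its path metric and $K'_\beta$ for its kernel. Then $d'\ge d$ on $A\cup B$, with equality on $A\times B$. Consequently
$$\omega^\top K'_\beta\,\omega\le\omega^\top K_\beta\,\omega\le0.\tag{9}$$
By Lemma 2.1(b), $h(\Gamma)\ge\beta>0$, so $|A|,|B|\ge2$. All edges have length at least one, so
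$$h_n\le\beta\le h(\Gamma)\le\tfrac12\log\big((|A|-1)(|B|-1)\big)\le h_n.$$
Thus $\beta=h_n$, which proves the inequality. Moreover, $A,B$ is a balanced partition of all of $X$.

By (F1), the weighted non-backtracking matrix of $\Gamma$ is irreducible. By Perron–Frobenius, lengthening any edge strictly lowers the entropy. So all edges of $\Gamma$ have length one. Finally $K'_{h_n}\succeq0$, so equality holds in (9). Since $\omega$ vanishes nowhere, $d=d'$.

For every other $X$ we therefore have $K_\beta\succ0$ for all $\beta\ge h_n$, and $\varepsilon_c(X)>1/h_n$ by continuity. For the balanced complete bipartite graph, equality is (1). □

## References

[1] E. Anderes, J. Møller, and J. G. Rasmussen, *Isotropic covariance functions on graphs and their edges*, Ann. Statist. **48** (2020), 2478–2503.

[2] R. B. Bapat, A. K. Lal, and S. Pati, *A q-analogue of the distance matrix of a tree*, Linear Algebra Appl. **416** (2006), 799–814.

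[3] H. Bass, *The Ihara–Selberg zeta function of a tree lattice*, Internat. J. Math. **3** (1992), 717–797.

[4] R. Campbell, K. Hendrey, B. Lund, and C. Tompkins, *Metric graphs of negative type*, arXiv:2501.07098 (2025).

[5] L. Eriksson, *The exact Schoenberg–Feydy positivity trichotomy, flat zero-loci, and critical regularization phase transitions of Sinkhorn divergences*, AIRR Science, ARR-2026-462CJ3QN079CHS3H (2026).

[6] W. Feit and G. Higman, *The nonexistence of certain generalized polygons*, J. Algebra **1** (1964), 114–131.

[7] J. Feydy, T. Séjourné, F.-X. Vialard, S.-I. Amari, A. Trouvé, and G. Peyré, *Interpolating between optimal transport and MMD using Sinkhorn divergences*, Proc. AISTATS, PMLR **89** (2019), 2681–2690.

[8] Y. Furuta and S. Matsuura, *Functional equations for weighted Ihara zeta functions via diagonal congruence*, arXiv:2611.36863 (2026).

[9] C. Godsil and G. Royle, *Algebraic Graph Theory*, Graduate Texts in Mathematics 207, Springer, 2001.

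[10] M. Kotani and T. Sunada, *Zeta functions of finite graphs*, J. Math. Sci. Univ. Tokyo **7** (2000), 7–25.

[11] T. Leinster, *The magnitude of metric spaces*, Doc. Math. **18** (2013), 857–905.

[12] A. Lytchak, *Rigidity of spherical buildings and joins*, Geom. Funct. Anal. **15** (2005), 720–752.

[13] N. Obata, *Positive Q-matrices of graphs*, Studia Math. **179** (2007), 81–97.

[14] H. Tanaka, *Characterizing graphs with fully positive semidefinite Q-matrices*, arXiv:2208.11002 (2022).

[15] Y. Watanabe and K. Fukumizu, *Graph zeta function in the Bethe free energy and loopy belief propagation*, Adv. Neural Inf. Process. Syst. **22** (2009).
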